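# Hölder Convergence of Pareto Efficient Subsets: A Characterization of the Ordering Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C\ne\{0\}$ be a closed convex pointed cone in a Banach space. We determine when one can assign to every nonempty closed convex subset of the unit ball a nonempty set of its Pareto efficient points, uniformly continuously for the Hausdorff distance. This is possible if and only if $\sum\|c_i\|^q\le K\|\sum c_i\|^q$ on $C$ for some finite $q$ and $K$. The same criterion holds for relative Pareto efficient points when $\operatorname{ri}C\neq\emptyset$. Under it, the chosen subsets can be made to dominate the feasible set up to any prescribed error, and to be Hölder continuous in the set and in the cone (for fixed $q,K$). In spaces of finite cotype the criterion says that $C$ is normal. In superreflexive spaces, a single efficient point can be chosen uniformly continuously if and only if $C$ has a bounded base.

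2020 *Mathematics Subject Classification.* 90C29, 90C31, 49K40, 46B40.

*Key words and phrases.* Stability, Relative Pareto efficient point, Hölder continuity, Normal cone, Cotype.

## 1. Introduction

A central question in vector optimization is whether the efficient points of a perturbed problem stay close to those of the original one. Set-convergence of efficient sets was studied by Attouch and Riahi [2] and by Luc, Lucchetti and Malivert [15], and for convex problems in [16, 18]. Bednarczuk [4, 5, 6] obtained semicontinuity and Hölder estimates from containment, domination and growth properties of the feasible sets, and Chuong, Yao and Yen [9] localized some of these properties. Tuyen [21] took up the case of ordering cones with empty interior, using relative Pareto efficient points (see [3]) and a relative containment property.

Two-sided results of this kind need hypotheses on the particular problem, because the whole efficient set behaves discontinuously even for segments in the plane. We ask instead whether some part of the efficient set is stable for *all* bounded convex problems, and for which ordering cones this is so.

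We answer this question for closed convex pointed cones in arbitrary Banach spaces, the feasible sets being the nonempty closed convex subsets of the unit ball. A uniformly continuous choice of nonempty efficient subsets exists exactly when the cone satisfies a *lower estimate* (Theorem 4.2). Passing to relative or weak efficiency does not change the answer. Under a lower estimate the subsets can be chosen Hölder continuously in both the set and the cone, with constants independent of the space, and they dominate the feasible set up to a prescribed error (Theorem 4.1). The exponent we obtain is small, and we do not determine the best one.

The interior of the cone plays no role in this criterion. Every normal cone in a Hilbert space or in $L^p$, $1\le p<\infty$, satisfies it, while the solid positive cones of $C[0,1]$ and $L^\infty[0,1]$ do not. Subsets cannot in general be replaced by single points: in a reflexive space, a uniformly continuous choice of one efficient point forces the cone to have a bounded base (Theorem 5.1).

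A standard way to produce well-behaved efficient points is to enlarge the cone [8]. Uniform enlargement requires a bounded base, which the positive cone of $\ell^2$ lacks. We instead join nearly efficient points by paths of nearly efficient points with polynomially many edges, and travel along such paths at all scales as the data change. Qualitative connectedness results go back to [14, 19]. Our penalized maximization is in the spirit of Ekeland [10], and the passage from paths to continuity is in the spirit of Michael [17]. Lipschitz submultifunctions of convex-valued maps are studied under the name of cores in [11]. The proof of Theorem 5.1 uses the interlacing argument of Kalton [12].

Section 2 contains the definitions and proves that a lower estimate is necessary. Section 3 constructs the paths. Section 4 proves the Hölder estimate and the characterization. Section 5 treats single-valued choices.

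## 2. Stable rules and an obstruction to their existence

Let $Z$ be a real Banach space with closed unit ball $\mathbb B$. We write $d(x,A)$ for the distance from a point to a set and $h$ for the Hausdorff distance. The family of nonempty closed convex subsets of $\mathbb B$ is denoted by $\mathcal K$. All ordering cones are closed, convex, pointed and different from $\{0\}$.

**Definition 2.1.** A *domination set* for a cone $C$ is a nonempty set $D\subset C\setminus\{0\}$ such that $D+C\subset D$ and $tD\subset D$ for all $t>0$. We put
$$\operatorname{Eff}(A\mid D)=\{x\in A: A\cap(x-D)=\emptyset\}.$$

The choice $D=C\setminus\{0\}$ gives the Pareto efficient set $\operatorname{Min}(A\mid C)$, which is contained in every $\operatorname{Eff}(A\mid D)$. If $\operatorname{ri}C\ne\emptyset$, then $D=\operatorname{ri}C$ gives the relative Pareto efficient set $\operatorname{ReMin}(A\mid C)$ of [21]. For solid cones this is the weakly efficient set. The quasi relative interior [7], when nonempty, is also a domination set.

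**Example 2.2.** Let $C=\mathbb R^2_+$ and let $A_t$ be the segment from $0$ to $(1,t)$. Both $\operatorname{Min}(A_t\mid C)$ and $\operatorname{ReMin}(A_t\mid C)$ equal $\{0\}$ for $t>0$ and $A_t$ for $t<0$. So neither is continuous at $t=0$. Moreover $\operatorname{ReMin}(A_0\mid C)=A_0$. The sequence $(A_{1/n})$ therefore shows that the lower convergence stated in [21, Theorem 3.3] needs a further hypothesis. We do not use that statement.

**Definition 2.3.** A *rule* for $D$ assigns to each $A\in\mathcal K$ a nonempty set $\Phi(A)\subset\operatorname{Eff}(A\mid D)$. The rule is *stable* if it is uniformly continuous with respect to $h$.

**Definition 2.4.** Let $C$ be a cone.

(i) $C$ satisfies a *lower estimate* if there are $q,K\in[1,\infty)$ such that
$$\sum_{i=1}^n\|c_i\|^q\le K\Big\|\sum_{i=1}^n c_i\Big\|^q\qquad\text{for all } n \text{ and all } c_1,\dots,c_n\in C.\tag{2.1}$$
The family of cones satisfying (2.1) is denoted by $\mathcal C(q,K)$.

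(ii) $C$ is *normal* if there is $\gamma\ge1$ with $\|c\|\le\gamma\|c+c'\|$ for all $c,c'\in C$.

(iii) $C$ has a *bounded base* if there is $\lambda\in Z^*$ with $\lambda(c)\ge\|c\|$ on $C$.

Clearly (iii) implies (i) with $q=1$, and (i) implies (ii). For $1\le p<\infty$, the positive cone of $L^p$ belongs to $\mathcal C(p,1)$.

For a normal cone we shall use the continuous sublinear function $\nu(z)=\inf_{c\in C}\|z+c\|$. It satisfies
$$\nu(z)\le\nu(z+c),\qquad \|c\|/\gamma\le\nu(c)\le\|c\|\qquad(z\in Z,\ c\in C).\tag{2.2}$$

The next lemma is a standard submultiplicativity argument; compare [13, Section 1.f].

**Lemma 2.5.** *Suppose that $C$ is normal and satisfies no lower estimate. Then for every $N$ there are $c_1,\dots,c_N\in C$ with $\|c_i\|\ge1/(4\gamma)$ and $\|\sum t_ic_i\|\le1/2$ for all $t\in[0,1]^N$.*

*Proof.* It suffices to find $c_i\in C$ with $\nu(c_i)\ge1/2$ and $\nu(\sum c_i)\le1$, and to divide them by $2\gamma$. Suppose that this is impossible for some $N$. Then any $N$ elements of $C$ with $\nu\ge s>0$ have a sum with $\nu>2s$. By induction on $j\geq1$, any $N^j$ elements with $\nu\ge2^{-j}$ have a sum with $\nu>1$.

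Consider a finite family in $C$ with $\nu(\sum c_i)=1$. By (2.2), every $\nu(c_i)$ is at most $1$, and fewer than $N^j$ of these numbers are at least $2^{-j}$. Thus $\sum\nu(c_i)^q\le\sum_{j\ge1}N^j2^{-(j-1)q}$, which is finite when $2^q>N$. By (2.2) and homogeneity this is a lower estimate, a contradiction. □

**Theorem 2.6.** *Suppose that $C$ satisfies no lower estimate, and let $D$ be a domination set. There is $\delta>0$ such that, for every $\tau>0$, some polytope $A\subset\mathbb B$ has the following property: for each $x\in A$ there is a polytope $A'\subset\mathbb B$ with*
$$h(A,A')\le\tau,\qquad d\big(x,\operatorname{Eff}(A'\mid D)\big)\ge\delta .$$
*In particular, there is no stable rule for $D$.*

*Proof.* We may assume that $\tau\le1/4$. Suppose first that $C$ is not normal. Choose $a,b$ with $a,\,b-a\in C$, $\|a\|=1/2$ and $\|b\|\le\tau/2$, and choose $u\in D$ with $\|u\|\le\tau/2$. The segments $[0,a+u]$ and $[0,a-b-u]$ are within $\tau$ of $A=[0,a]$. Their only efficient points are $0$ and $a-b-u$, respectively. These points are at least $1/4$ apart, so $\delta=1/8$ works.

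Now let $C$ be normal. Put $\delta=1/(16\gamma)$ and fix an integer $n\ge3/\tau$. Take $c_1,\dots,c_N$ from Lemma 2.5, and norm-one functionals $\lambda_i$ with $\lambda_i(c_i)=\|c_i\|\ge4\delta$. Separating positive and negative terms gives $\sum_j|\lambda_i(c_j)|\le1$. Hence the average of $\sum_{i,j\in I,\,i\ne j}|\lambda_i(c_j)|$ over all $n$-element sets $I$ is at most $n(n-1)/(N-1)$. Taking $N$ large and relabelling, we obtain $c_1,\dots,c_n$ with
$$\sum_{j\le n,\ j\ne i}|\lambda_i(c_j)|\le\delta\qquad(i\le n).\tag{2.3}$$

Choose $u\in D\cap\mathbb B$ and put $v=(4\sum_{j\le n}c_j+u)/n$, so that $\|v\|\le3/n$. Define
$$T=\Big\{t\in[0,1]^n:\sum t_j=\frac n2\Big\},$$
$$A=\Big\{\sum t_jc_j:t\in T\Big\},\qquad A_i=\Big\{\sum t_jc_j+t_iv:t\in T\Big\}.$$
These polytopes lie in $\mathbb B$, and $h(A,A_i)\le3/n\le\tau$.

Let $z\in A_i$ be represented by some $t$ with $t_i>0$. Set $t'_i=0$ and
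$$t'_j=t_j+\frac{t_i(1-t_j)}{\sum_{l\ne i}(1-t_l)}\qquad(j\ne i).$$
The denominator is at least $n/2-1\ge n/4\geq1$. Thus $t'\in T$ and $t'_j-t_j\le4t_i/n$. The point $z'\in A_i$ represented by $t'$ satisfies $z-z'\in C+(t_i/n)u\subset D$. Consequently every point of $\operatorname{Eff}(A_i\mid D)$ has $t_i=0$.

Given $x=\sum s_jc_j$ with $s\in T$, choose $i$ with $s_i\ge1/2$. By (2.3), $\lambda_i(x-z)\ge2\delta-\delta$ for every $z\in\operatorname{Eff}(A_i\mid D)$. Take $A'=A_i$. □

## 3. Paths of nearly efficient points

Fix $q,K\ge1$. A *problem* is a pair $P=(A,C)\in\mathcal P:=\mathcal K\times\mathcal C(q,K)$. For $x\in\mathbb B$ and $\eta>0$ put
$$r_P(x,\eta)=\sup\{\|x-z\|: z\in A,\ d(x-z,C)\le\eta\}\qquad(\sup\emptyset=0).$$
This measures how far from $x$ a feasible point can lie if it dominates $x$ up to an error $\eta$. We shall often use that $d(\cdot,C)$ is sublinear.

In this section $P$ is fixed. For $c\in C$ let
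$$G(c)=\sup\Big\{\sum_{i=1}^n\|c_i\|^q: n\ge1,\ c_i\in C,\ \sum_{i=1}^n c_i=c\Big\}.$$
Then, for $c,c'\in C$ and $t\ge0$,
$$\|c\|^q\le G(c)\le K\|c\|^q,\qquad G(tc)=t^qG(c),\qquad G(c+c')\ge G(c)+G(c').$$

A *move* at $x\in A$ is a pair $(c,e)\in C\times\mathbb B$ with $x-c+e\in A$. Every move has $\|c\|\le3$, and so $G(c)\le H:=3^qK$. For $M\ge2H$ define
$$f_M(x)=\sup\{G(c)-M\|e\|:(c,e)\text{ is a move at }x\}.$$
Thus $0\le f_M\le H$, and $f_M$ is nonincreasing in $M$. Call a move *$M$-profitable* if $G(c)\ge M\|e\|$. The supremum can be restricted to such moves, and they satisfy $\|e\|\le H/M\le1/2$.

**Lemma 3.1.** *Let $x\in A$ and $M\ge2H$.*

(i) *If $(c,e)$ is a move at $x$ with $\|e\|\le1/2$, then*
$$f_M(x-c+e)\le f_M(x)-G(c)+M\|e\|.$$
*In particular, $f_M$ is $M$-Lipschitz on $A$.*

(ii) *For $0<\eta\le1/2$ we have $r_P(x,\eta)\le2\eta+(f_M(x)+2M\eta)^{1/q}$.*

(iii) *We have $f_M(x)\le K\big(r_P(x,H/M)+H/M\big)^q$.*

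*Proof.* (i) If $(c',e')$ is $M$-profitable at $x-c+e$, then $(c+c',e+e')$ is a move at $x$. Superadditivity of $G$ gives the inequality. For the Lipschitz property, take $c=0$ and subdivide segments.

(ii) If $z\in A$ and $d(x-z,C)\le\eta$, then $z=x-c+e$ for a move with $\|e\|\le2\eta$. For this move, $\|c\|^q\le f_M(x)+2M\eta$.

(iii) For an $M$-profitable move, $z=x-c+e$ satisfies $d(x-z,C)\le H/M$. Hence $\|c\|\le r_P(x,H/M)+H/M$. □

Fix $\theta>0$. We say that a segment $[x,y]\subset A$, parametrized by $x_t=(1-t)x+ty$, has *type* $(M,W)$ if
$$f_M(x_t)\le\min\big\{W,\ \theta+10qW\min(t,1-t)\big\}\qquad(0\le t\le1).$$
Put
$$n=\lceil160q^2\rceil,\qquad\kappa=(16q)^{-q},\qquad\Lambda=2/\kappa .$$
The next lemma is the main step. It reduces $W$ by a fixed factor, at a fixed cost in $M$ and in the number of edges.

**Lemma 3.2.** *Let $[x,y]$ have type $(M,W)$, where $M\ge 2H$ and $W\ge32q\theta$. Then there is a polygonal path in $A$ from $x$ to $y$ with $n$ edges, each of type $(\Lambda M,(1-\kappa)W)$. For every point $z$ of the path there is $w\in[x,y]$ with $d(w-z,C)\le H/(\Lambda M)$.*

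*Proof.* Put $M'=\Lambda M$ and $t_j=j/n$. An $M'$-profitable move $(c,e)$ at $x_t$ has $M\|e\|\le G(c)/2$. Therefore
$$M'\|e\|\le G(c)\le2f_M(x_t)\le2W.\tag{3.1}$$
For $0<j<n$ choose an $M'$-profitable move $(c_j,e_j)$ at $x_{t_j}$ whose value $v_j=G(c_j)-M'\|e_j\|$ is at least $f_{M'}(x_{t_j})-\theta$. For $j=0,n$ take $c_j=e_j=0$ and $v_j=0$. The vertices of the path are $y_j=x_{t_j}-c_j+e_j$.

We first claim that
$$f_{M'}(x_t)\le v_j+\theta+sW/4\qquad\text{whenever } s:=n|t-t_j|\le1/2.\tag{3.2}$$
For $j=0,n$ this follows from the type of $[x,y]$. Let $0<j<n$, and put $m=\min(t,1-t)\ge1/(2n)$. We can write $x_{t_j}=\mu x_t+(1-\mu)w$ with $w\in\{x,y\}$, $\mu\in[0,1]$ and $1-\mu\le s/(nm)$. If $(c,e)$ is $M'$-profitable at $x_t$, then $(\mu c,\mu e)$ is a move at $x_{t_j}$ by convexity of $A$. Hence
$$G(c)-M'\|e\|\le f_{M'}(x_{t_j})+q(1-\mu)G(c).$$
By (3.1) and the type of $[x,y]$, the last term is at most
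$$\frac{2qs}{nm}(\theta+10qWm)\le s\Big(4q\theta+\frac{20q^2W}{n}\Big)\le\frac{sW}4 .$$
This proves (3.2).

Every point of the path has the form $z=(1-s)y_j+sy_l$ with $|j-l|=1$ and $0\le s\le1/2$. Let $t,c,e$ be the same convex combinations of $t_j,c_j,e_j$ and $t_l,c_l,e_l$. Then $z=x_t-c+e\in A$ and $\|e\|\le H/M'$, which gives the last assertion of the lemma. Put $\Gamma=\max\{G(c_j),G(c_l)\}\le2W$. We have
$$G(c)\ge(1-s)^qG(c_j)+s^qG(c_l)\ge\max\{(1-qs)G(c_j),\ s^q\Gamma\}.$$
Also $M'\|e\|\le M'\|e_j\|+s\Gamma$. Lemma 3.1(i) and (3.2) now yield
$$f_{M'}(z)\le\theta+s(W/4+2q\Gamma).\tag{3.3}$$
In particular $f_{M'}(z)\le\theta+5qWs\le\theta+10q(1-\kappa)Ws$.

It remains to show that $f_{M'}(z)\le(1-\kappa)W$. If $s\Gamma\le W/(8q)$, then (3.3) gives $f_{M'}(z)\le W/2$. Otherwise $s>1/(16q)$, and
$$G(c)\ge s^{q-1}\,s\Gamma\ge2\kappa W,\qquad M\|e\|\le\Gamma/\Lambda\le\kappa W.$$
In this case we apply Lemma 3.1(i) with the old parameter $M$:
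$$f_{M'}(z)\le f_M(z)\le W-2\kappa W+\kappa W.\qquad\square$$

**Proposition 3.3.** *There are $b\ge q+3$, $\beta\ge1$ and $\varepsilon_*\in(0,1/100]$, depending only on $q$ and $K$, such that the following hold for $0<\varepsilon\le\varepsilon_*$.*

(i) *For each $a\in A$ there is $y\in A$ with $d(a-y,C)\le\varepsilon$ and $r_P(y,\varepsilon^{q+2})\le\varepsilon$.*

(ii) *Let $x,y\in A$ both satisfy $r_P(\cdot,\varepsilon^{q+3})\le2\varepsilon$. Then they are joined in $A$ by a polygonal path with at most $\varepsilon^{-b}$ edges, each of length at most $\varepsilon$. Every point $z$ of this path satisfies $r_P(z,\varepsilon^b)\le\beta\varepsilon$, and $d(w-z,C)\le\varepsilon$ for some $w\in[x,y]$.*

*Proof.* (i) Let $M=H/\varepsilon$. Choose an $M$-profitable move $(c,e)$ at $a$ whose value is within $\varepsilon^{q+1}$ of $f_M(a)$, and put $y=a-c+e$. Then $\|e\|\le\varepsilon$, and $f_M(y)\le\varepsilon^{q+1}$ by Lemma 3.1(i). By Lemma 3.1(ii),
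$$r_P(y,\varepsilon^{q+2})\le2\varepsilon^{q+2}+\big((1+2H)\varepsilon^{q+1}\big)^{1/q}.$$
This is at most $\varepsilon$ when $\varepsilon_*$ is small.

(ii) Let $M=H\varepsilon^{-q-3}$ and $\theta=H\varepsilon^q$. By Lemma 3.1(iii), $f_M(x),f_M(y)\le\theta$. Since $f_M\le H$ and $f_M$ is $M$-Lipschitz, the segment $[x,y]$ has type $(M,M)$. Let $J\ge0$ be the least integer with $(1-\kappa)^JM<32q\theta$. Then
$$J\le1+\kappa^{-1}(2q+3)\log(1/\varepsilon).$$
Apply Lemma 3.2 to all edges, $J$ times in succession. We obtain a path with $n^J$ edges on which $f_{\Lambda^JM}\le32q\theta$. For each point $z$ of it there is $w\in[x,y]$ with
$$d(w-z,C)\le\sum_{i\ge1}\frac H{\Lambda^iM}\le\varepsilon.$$
Divide each edge into $\lceil2/\varepsilon\rceil$ equal parts. By the bound on $J$, there is $b=b(q,K)\ge q+3$ such that $n^J\lceil2/\varepsilon\rceil\le\varepsilon^{-b}$ and $2\Lambda^JM\varepsilon^b\le\varepsilon^q$. Lemma 3.1(ii) gives the assertion with $\beta=2+(32qH+1)^{1/q}$. □

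## 4. Hölder convergence of efficient subsets

For $P=(A,C)$ and $P'=(A',C')$ in $\mathcal P$ put
$$\Delta(P,P')=\max\{h(A,A'),\ h(C\cap\mathbb B,C'\cap\mathbb B)\}.$$
In computing $d(z,C')$ it suffices to use elements of norm at most $2\|z\|$. Hence
$$d(z,C)\le d(z,C')+2\|z\|\,\Delta(P,P').\tag{4.1}$$
If $\tau>0$, $\Delta(P,P')\le\tau$, and $x,x'\in\mathbb B$ satisfy $\|x-x'\|\le\tau$, then
$$r_{P'}(x',\eta)\le r_P(x,\eta+7\tau)+3\tau .\tag{4.2}$$
To see this, approximate each $z'\in A'$ within $2\tau$ by a point of $A$, and apply (4.1) to $x'-z'$.

**Theorem 4.1.** *For $q,K\in[1,\infty)$ there are $\alpha,L>0$, depending only on $q$ and $K$, with the following property. For every Banach space $Z$ and every $\varepsilon\in(0,1]$ there is a multifunction $\Phi_\varepsilon\colon\mathcal P\rightrightarrows Z$ with nonempty closed values such that, for all $P=(A,C)$ and $P'$ in $\mathcal P$,*

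(i) $\Phi_\varepsilon(P)\subset\operatorname{Min}(A\mid C)$,

(ii) $h\big(\Phi_\varepsilon(P),\Phi_\varepsilon(P')\big)\le L\varepsilon^{-1}\Delta(P,P')^\alpha$,

(iii) $A\subset\Phi_\varepsilon(P)+C+\varepsilon\mathbb B$.

*Proof.* Take $b,\beta,\varepsilon_*$ from Proposition 3.3, and put
$$\varepsilon_0=\varepsilon\min\{\varepsilon_*,1/(9\beta)\},\qquad\varepsilon_{k+1}=\varepsilon_k^{\,b+1},\qquad\alpha=(b+1)^{-3}.$$
Note that $100\varepsilon_{k+1}\le\varepsilon_k^b$. We write $A_P$ and $C_P$ for the components of a problem $P$.

The idea is as follows. At level $k$ a point advances by one edge of a path whenever the problem changes by $\varepsilon_{k+2}$. The path has so few edges that the point reaches its end while the path is still nearly efficient. A new path is then started there.

*Step 1: routes.* A *$k$-anchor* of $P$ is a point $y\in A_P$ with $r_P(y,\varepsilon_k^{q+2})\le\varepsilon_k$. A *$k$-route* for $P$ is a polygonal path in $\mathbb B$, with vertices $y_0,\dots,y_N$, such that:

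- $1\le N\le2\varepsilon_k^{-b}$, and all edges have length at most $\varepsilon_k$;
- each point of the path is within $2\varepsilon_{k+1}$ of some $a\in A_P$ with $r_P(a,\varepsilon_k^b)\le\beta\varepsilon_k$;
- $y_N$ is a $k$-anchor of $P$.

The bound on $N$ implies
$$N\varepsilon_{k+2}\le\varepsilon_{k+1}.\tag{4.3}$$
Routes are supplied by the following statement.

**(R)** *Let $y$ be a $k$-anchor of some $P'$ with $\Delta(P,P')\le\varepsilon_{k+1}$, and let $y'$ be a $k$-anchor of $P$. Then there is a $k$-route for $P$ from $y$ to $y'$, each point $z$ of which satisfies $d(w-z,C_P)\le2\varepsilon_k$ for some $w\in[y,y']$.*

Indeed, choose $\hat y\in A_P$ with $\|y-\hat y\|\le2\varepsilon_{k+1}$. By (4.2), $r_P(\hat y,\varepsilon_k^{q+3})\le2\varepsilon_k$. Join $\hat y$ to $y'$ by Proposition 3.3(ii), and put the edge $[y,\hat y]$ in front.

*Step 2: states.* We define admissible $k$-routes and sets $\Sigma_k$ by induction. Every $0$-route for a problem is admissible for that problem. The set $\Sigma_k$ consists of all triples $(Q,y_i,y_{i+1})$ such that $(y_0,\dots,y_N)$ is an admissible $k$-route for some $P$, and
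$$0\le i<N,\qquad\Delta(P,Q)\le i\,\varepsilon_{k+2}.$$
A $(k+1)$-route for $P$, with last vertex $y'$, *follows* a triple $(P,x,x')\in\Sigma_k$ if $d(x'-y',C_P)\le5\varepsilon_{k+1}$ and each point $z$ of the route satisfies
$$d(w-z,C_P)\le8\varepsilon_{k+1}\quad\text{for some }w\in[x,x'].\tag{4.4}$$
It is admissible for $P$ if it follows some such triple.

By (4.2) and (4.3), for $(Q,x,x')\in\Sigma_k$ and $w\in[x,x']$ we have
$$\|x-x'\|\le\varepsilon_k,\qquad d(w,A_Q)\le3\varepsilon_{k+1},\qquad r_Q(w,20\varepsilon_{k+1})\le2\beta\varepsilon_k.\tag{4.5}$$
In (4.4), the point $z$ is within $2\varepsilon_{k+2}$ of some $a\in A_P$, and then $d(w-a,C_P)\le9\varepsilon_{k+1}$. So (4.5) shows that the points in (4.4) satisfy
$$\|w-z\|\le3\beta\varepsilon_k,\qquad\|x-z\|\le4\beta\varepsilon_k.\tag{4.6}$$

**(E)** *Let $(P,x,x')\in\Sigma_k$. Let $y$ be a $(k+1)$-anchor of some $P'$ with $\Delta(P,P')\le\varepsilon_{k+2}$, and suppose that $d(x-y,C_P)\le6\varepsilon_{k+1}$. Then some $(k+1)$-route for $P$ starts at $y$ and follows $(P,x,x')$. Moreover, such a point $y$ always exists.*

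Indeed, by (4.5) some point of $A_P$ is within $4\varepsilon_{k+1}$ of $x'$. Proposition 3.3(i) then gives a $(k+1)$-anchor $y'$ of $P$ with $d(x'-y',C_P)\le5\varepsilon_{k+1}$. The route from $y$ to $y'$ given by (R) satisfies (4.4), by sublinearity of $d(\cdot,C_P)$. The construction of $y'$, applied to $x$ instead of $x'$, produces a suitable $y$.

*Step 3: continuation.* We prove the following by induction on $k$.

**(C)** *If $(Q,x,x')\in\Sigma_k$ and $\Delta(Q,Q')\le\varepsilon_{k+2}$, then $(Q',x',x'')\in\Sigma_k$ for some $x''$.*

Write $(x,x')=(y_i,y_{i+1})$, where $(y_0,\dots,y_N)$ is an admissible $k$-route for $P$ and $\Delta(P,Q)\le i\varepsilon_{k+2}$. If $i+1<N$, take $x''=y_{i+2}$.

Suppose that $i+1=N$. Then $\Delta(P,Q')\le\varepsilon_{k+1}$ by (4.3), and $x'$ is a $k$-anchor of $P$. It suffices to find an admissible $k$-route for $Q'$ starting at $x'$. For $k=0$, Proposition 3.3(i) and (R) provide one. For $k\ge1$, the old route follows some $(P,u,u')\in\Sigma_{k-1}$. The induction hypothesis gives a triple $(Q',u',u'')\in\Sigma_{k-1}$. By (4.1),
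$$d(u'-x',C_{Q'})\le5\varepsilon_k+4\varepsilon_{k+1}\le6\varepsilon_k.$$
Now (E), applied to this triple and the point $x'$, provides the route.

*Step 4: passage to the limit.* Put
$$V_k(P)=\{x:(P,x,x')\in\Sigma_k\text{ for some }x'\}.$$
By (R), $V_0(P)$ contains every $0$-anchor of $P$. By (E), all the sets $V_k(P)$ are nonempty. From (C) and (4.5) we get
$$h(V_k(P),V_k(Q))\le\varepsilon_k\qquad\text{if }\Delta(P,Q)\le\varepsilon_{k+2}.\tag{4.7}$$
By (E) and (4.6), each point of $V_k(Q)$ is within $4\beta\varepsilon_k$ of $V_{k+1}(Q)$. Conversely, by (4.3) and (4.6), each point of $V_{k+1}(Q)$ is within $4\beta\varepsilon_k$ of $V_k(P)$ for some $P$ with $\Delta(P,Q)\le\varepsilon_{k+2}$. Together with (4.7), this gives
$$h(V_k(Q),V_{k+1}(Q))\le5\beta\varepsilon_k .$$
The nonempty closed subsets of $\mathbb B$ form a complete space under $h$. Hence there is a nonempty closed set $\Phi_\varepsilon(Q)$ such that
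$$h(V_k(Q),\Phi_\varepsilon(Q))\le6\beta\varepsilon_k\qquad(k\ge0).\tag{4.8}$$
By (4.5), $\Phi_\varepsilon(Q)\subset A_Q$.

*Step 5: proof of* (i). Let $\rho_k(\eta)$ be the supremum of $r_Q(z,\eta)$ over all $(Q,x,x')\in\Sigma_k$ and $z\in[x,x']$. The points in (4.4) satisfy
$$r_P(z,\eta)\le r_P(w,\eta+8\varepsilon_{k+1})+\|w-z\|.$$
Using (4.2), (4.3) and (4.6), we obtain
$$\rho_{k+1}(\eta)\le\rho_k(\eta+9\varepsilon_{k+1})+4\beta\varepsilon_k .$$
Iteration and (4.5) give, for all $m\ge k$,
$$\rho_m(\varepsilon_{k+1})\le\rho_k(11\varepsilon_{k+1})+5\beta\varepsilon_k\le7\beta\varepsilon_k.$$
Let $x\in\Phi_\varepsilon(P)$ and $z\in A\cap(x-C)$. Choose $x_m\in V_m(P)$ with $x_m\to x$. For fixed $k$ and large $m$ we have $d(x_m-z,C)\le\varepsilon_{k+1}$, and therefore $\|x_m-z\|\le7\beta\varepsilon_k$. Letting $m\to\infty$ and then $k\to\infty$ gives $z=x$.

*Step 6: proof of* (ii) *and* (iii). Put $\Delta=\Delta(P,P')$, which we may assume positive. If $\Delta\le\varepsilon_2$, choose $k\ge0$ with $\varepsilon_{k+3}<\Delta\le\varepsilon_{k+2}$. By (4.7) and (4.8),
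$$h\big(\Phi_\varepsilon(P),\Phi_\varepsilon(P')\big)\le13\beta\varepsilon_k=13\beta\varepsilon_{k+3}^{\alpha}\le13\beta\Delta^\alpha .$$
If $\Delta>\varepsilon_2$, the left side is at most $2\le2\varepsilon_0^{-1}\Delta^\alpha$. This proves (ii).

Given $a\in A$, Proposition 3.3(i) provides a $0$-anchor $y$ with $d(a-y,C)\le\varepsilon_0$. By (4.8), some $x\in\Phi_\varepsilon(P)$ is within $7\beta\varepsilon_0$ of $y$. Thus $d(a-x,C)\le8\beta\varepsilon_0<\varepsilon$, which proves (iii). □

We can now state the characterization.

**Theorem 4.2.** *Let $C\ne\{0\}$ be a closed convex pointed cone in a Banach space, and let $D$ be any domination set for $C$. The following are equivalent:*

(i) *there is a stable rule for $D$ on $\mathcal K$;*

(ii) *there is a Hölder continuous rule on $\mathcal K$ with $\Phi(A)\subset\operatorname{Min}(A\mid C)$ for all $A$;*

(iii) *$C$ satisfies a lower estimate.*

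*Proof.* Theorem 2.6 gives (i) ⇒ (iii), and Theorem 4.1 gives (iii) ⇒ (ii). Since $\operatorname{Min}(A\mid C)\subset\operatorname{Eff}(A\mid D)$, we have (ii) ⇒ (i). □

Recall that $Z$ has *finite cotype* if, for some $q<\infty$ and $K'$, every finite family in $Z$ satisfies $(\sum\|z_i\|^q)^{1/q}\le K'\,\mathbb E\|\sum\pm z_i\|$, the average being over all choices of signs. This class contains all superreflexive spaces and all $L^p$ with $1\le p<\infty$.

**Corollary 4.3.** (a) *If $Z$ has finite cotype, a stable rule exists if and only if $C$ is normal.*

(b) *If $C$ is the positive cone of a Banach lattice $Z$, a stable rule exists if and only if $Z$ has finite cotype.*

*Proof.* For a normal cone, $\|\sum\pm c_i\|\le2\gamma\|\sum c_i\|$, so finite cotype gives (2.1). Since (2.1) implies normality, this proves (a). It also proves the sufficiency in (b). Conversely, in a lattice, (2.1) gives a lower $q$-estimate for disjoint vectors. A Banach lattice with such an estimate has finite cotype [13, Section 1.f]. □

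When the limit set is compact, the stable subsets recover the whole efficient set.

**Corollary 4.4.** *Let $P_n\to P=(A,C)$ in $(\mathcal P,\Delta)$, with $A$ compact. Let $\varepsilon_n\in(0,1]$ satisfy $\varepsilon_n\to0$ and $\Delta(P_n,P)^\alpha/\varepsilon_n\to0$. Then*
$$h\big(\Phi_{\varepsilon_n}(P_n),\operatorname{Min}(A\mid C)\big)\to0.$$

*Proof.* By Theorem 4.1(ii), we may replace $P_n$ by $P$. For $x\in\operatorname{Min}(A\mid C)$, Theorem 4.1(iii) gives $x_n\in\Phi_{\varepsilon_n}(P)$ with $d(x-x_n,C)\to0$. Every cluster point of $(x_n)$ lies in $A\cap(x-C)=\{x\}$, so $x_n\to x$. Thus the 1-Lipschitz functions $d(\cdot,\Phi_{\varepsilon_n}(P))$ tend to zero pointwise on the totally bounded set $\operatorname{Min}(A\mid C)$, and hence uniformly. Theorem 4.1(i) finishes the proof. □

*Remark* 4.5. (a) Theorem 4.1 also applies to nonempty sets $A\subset\mathbb B$ for which $A+C$ is closed and convex, as for images of convex vector programs with closed upper image. Indeed, the closed convex hull of $A$ lies in $A+C$, so its efficient points are efficient points of $A$. Taking closed convex hulls does not increase $h$.

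(b) Some convexity is needed when $\dim Z\ge2$. Let $u\in D$ be a unit vector, and move $v$ along the unit sphere from $u$ to $-u$. A continuous rule on the sets $\{0,v\}$ starts with the value $\{0\}$ and cannot leave it. But $0$ is not efficient at the end.

(c) Let $F$ be a Hausdorff continuous multifunction with values in $\mathcal K$, and let $C$ satisfy a lower estimate. Then the efficient point multifunction of $F$ contains the Hausdorff continuous multifunction $\Phi_\varepsilon(F(\cdot),C)$. No containment property or relative interior is needed. Theorems 4.17 and 4.18 of [21] require both, but concern the whole efficient set and allow nonconvex values.

**Example 4.6.** The usual Pareto cone in $\mathbb R^n$ with the $\ell^p$ norm, $1\le p<\infty$, belongs to $\mathcal C(p,1)$. Theorem 4.1 therefore gives an estimate independent of the number of objectives.

For a bound in the other direction, take $c_j=e_j/(2n^{1/p})$ in the proof of Theorem 2.6, where $(e_j)$ is the unit vector basis. Every rule then moves by at least $n^{-1/p}/4$ under some perturbation of size at most $3/n$. Hence a dimension-free Hölder exponent cannot exceed $1/p$. For $p=\infty$ there is no dimension-free modulus of continuity at all. We do not know whether the exponent $1/p$ can be approached for $1<p<\infty$.

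## 5. Single-valued rules

We show that the use of subsets in Theorem 4.2 is essential.

**Theorem 5.1.** *Let $D$ be a domination set for $C$.*

(a) *If $Z$ is reflexive and there is a single-valued stable rule for $D$, then $C$ has a bounded base.*

(b) *If $Z$ is superreflexive and $C$ has a bounded base, then there is a single-valued Hölder continuous rule with values in $\operatorname{Min}(A\mid C)$.*

*Proof.* (a) Let $s$ be such a rule. By Theorem 2.6, $C$ is normal, so (2.2) is available. Suppose that $C$ has no bounded base, and let $S$ be the set of unit vectors of $C$. By separation, $0\in\overline{\operatorname{conv}}\,S$. Since $C$ is pointed, $0$ is an extreme point of this weakly compact set. By Milman's theorem, $0$ lies in the weak closure of $S$.

The set $D$ is dense in $C$. Hence $0$ lies in the weak closure of $\{u\in D:1/2\le\|u\|\le2\}$. A bounded set whose weak closure contains $0$, and whose norm closure does not, contains a basic sequence [1, Theorem 1.5.6]. So there is a basic sequence $(c_i)\subset D$. In particular,
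$$\bigcap_m\overline{\operatorname{span}}\{c_i:i\ge m\}=\{0\}.\tag{5.1}$$

Fix an integer $l\ge2$ and put $k=l^2$. For a tuple $\sigma=(n_1<\dots<n_{2k})$ of positive integers, let $I_j(\sigma)=[n_j,n_{2k+1-j}]\cap\mathbb N$ for $1\le j\le k$, and let $I_{k+1}(\sigma)=\emptyset$. Let $A_\sigma$ consist of the vectors $\sum_{i\in I_1(\sigma)}a_ic_i$ with $a_i\ge0$ and
$$\nu\Big(\sum_{i\in I_1(\sigma)\setminus I_{j+1}(\sigma)}a_ic_i\Big)\le\frac j{k\gamma}\qquad(1\le j\le k).\tag{5.2}$$
By (2.2), $A_\sigma$ is a compact convex subset of $\mathbb B$. If $x\in A_\sigma$ and $\nu(x)<1/\gamma$, then $x+tc_i\in A_\sigma$ for $i\in I_k(\sigma)$ and small $t>0$. In that case $-x\notin\operatorname{Eff}(-A_\sigma\mid D)$. Therefore $F(\sigma):=-s(-A_\sigma)$ satisfies $\|F(\sigma)\|\ge1/\gamma$.

Suppose that $\sigma$ and $\sigma'=(m_1<\dots<m_{2k})$ interlace, that is, $n_1<m_1<\dots<n_{2k}<m_{2k}$. Then $I_{j+1}(\sigma)\subset I_j(\sigma')$ and $I_{j+1}(\sigma')\subset I_j(\sigma)$ for $1\le j\le k$. Given $x=\sum a_ic_i\in A_\sigma$, put
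$$x'=\Big(1-\frac1l\Big)\sum_{i\in I_{l+1}(\sigma)}a_ic_i .$$
Then $\|x-x'\|\le l/k+1/l=2/l$. Also $x'$ satisfies (5.2) for $\sigma'$:

- for $j<l$ the sum vanishes;
- for $l\le j<k$ its $\nu$-value is at most $(1-1/l)(j+1)/(k\gamma)\le j/(k\gamma)$;
- for $j=k$ we have $\nu(x')\le\nu(x)\le 1/\gamma$.

By symmetry, $h(A_\sigma,A_{\sigma'})\le2/l$.

By stability we can fix $l$ so that $\|F(\sigma)-F(\sigma')\|\le1/(2\gamma)$ for all interlacing tuples. Let $F^*(\sigma)$ be a norm-one functional norming $F(\sigma)$. Then
$$\langle F^*(\sigma),F(\sigma')\rangle\ge1/(2\gamma).$$
Following Kalton [12], take limits along a free ultrafilter in the variables $m_{2k},n_{2k},\dots,m_1,n_1$, in this order. At each stage only one of the two factors varies, and it has a weak limit by reflexivity. We arrive at $\langle u^*,u\rangle\ge1/(2\gamma)$, where $u^*$ and $u$ are the iterated weak limits of $F^*$ and $F$. But $u=0$ by (5.1), a contradiction.

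(b) This is the familiar argument by uniformly convex scalarization. By Pisier's renorming theorem [20], a small multiple $\psi$ of a power of some equivalent norm is $\frac12$-Lipschitz on $\mathbb B$ and satisfies
$$\psi\Big(\frac{x+y}2\Big)+a\|x-y\|^r\le\frac{\psi(x)+\psi(y)}2$$
for some $a>0$ and $r\ge2$. Take $\lambda$ as in Definition 2.4(iii), and let $s(A)$ be the unique minimizer of $g=\lambda+\psi$ on $A$. If $x,x-c\in A$ with $c\in C$, then $g(x-c)\le g(x)-\|c\|/2$. Hence $s(A)\in\operatorname{Min}(A\mid C)$. Comparison with midpoints gives
$$g(y)-g(s(A))\ge2a\|y-s(A)\|^r\qquad(y\in A).$$
Let $\ell$ be a Lipschitz constant of $g$ on $\mathbb B$, and let $\tau=h(A,A')>0$. Choose $y\in A$ within $2\tau$ of $s(A')$. Then $g(y)\le g(s(A))+3\ell\tau$, and so
$$\|s(A)-s(A')\|\le2\tau+\big(3\ell\tau/(2a)\big)^{1/r}.$$
Since $\tau\le2$, the rule is Hölder continuous. □

**Example 5.2.** Let $1<p<\infty$, and let $C$ be the positive cone of $\ell^p$ or $L^p[0,1]$. This cone has empty relative interior. It contains a weakly null sequence of unit vectors, so it has no bounded base. By Theorem 5.1, no choice of one efficient point is uniformly continuous on $\mathcal K$. By Theorem 4.1, there are nevertheless Hölder continuous choices of efficient subsets that dominate the feasible set up to any prescribed error.
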